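\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vZ}{\bm{Z}}
\newcommand{\vA}{\bm{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}[1]{\left\|#1\right\|_{S_4}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}

\title{Low-Degree Tensor Recovery from Arbitrary Linear Measurements:\\ Order Optimality Ends at Rank $n$}
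\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah, Rao and Tang showed that a generic $n\times n\times n$ tensor of rank $r\le n$ can be recovered efficiently from $O(nr)$ linear measurements of four contractions, and they asked about larger ranks. We prove that, for low-degree polynomial decoders, no choice of non-adaptive linear measurements carries this rate much beyond rank $n$. To estimate a sum of $r\le n^{3/2}$ Gaussian rank one terms with a decoder of fixed odd degree $D$, the number of noiseless measurements that is necessary and sufficient is of order
\[
nr+n^{3/D}r^{2-2/D}.
\]
The constants are polynomial in $D$. At logarithmic degree and above rank $n$, the sample complexity is therefore $r^2$ up to logarithmic factors, although $O(nr)$ measurements determine the tensor. We show that the corresponding number of contractions is $r^2/n^2$. The $r^2$ law extends to tensors of every fixed order, and we prove the same lower bound, up to logarithmic factors, for algebraic methods based on linear flattenings.
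\end{abstract}

\section{Introduction}

Data indexed by three or more variables, such as video, contextual ratings and the moments of latent variable models, are often well described by a short sum of rank one tensors. The least number of terms in such a sum is the (CP) rank. In tensor recovery one observes $y=\cL(\vX)\in\R^m$ for a linear operator $\cL$ and tries to reconstruct $\vX$. An $n\times n\times n$ tensor of rank $r$ has about $3nr$ parameters, and $O(nr)$ generic measurements determine it \cite{BGMV}. The difficulty is to decode efficiently.

Shah, Rao and Tang \cite{SRT} showed that a good choice of $\cL$ removes this difficulty when the factors are linearly independent, which forces $r\le n$. They measure four \emph{contractions} of $\vX$, that is, weighted sums of parallel slices. Their algorithm T-ReCs recovers these matrices by nuclear norm minimization and then applies Leurgans' algorithm \cite{LRA}. It runs in polynomial time and uses an order-optimal $O(nr)$ measurements. They pose the extension to $r>n$ as an open problem. There appears to be room for it, since a fully observed random tensor can be decomposed efficiently up to rank nearly $n^{3/2}$ \cite{MSS}. Counting parameters suggests that $O(r/n)$ contractions might be enough.

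This paper gives evidence that no such extension exists, with contractions or with any other operator $\cL$. We study two classes of methods:
\begin{itemize}
\item \emph{Polynomial decoders:} Each entry of the estimate is a polynomial of degree at most $D$ in $y$. With $D$ polylogarithmic, this is a standard model of efficient estimation \cite{SW}.
\item \emph{Linear flattenings:} The measurements are arranged linearly in a matrix whose rank is additive over the components. This is the starting point of exact algebraic algorithms such as those of \cite{LRA,KMW}.
\end{itemize}
Our results are the following. The first four concern polynomial decoders and Gaussian factors.
\begin{itemize}
\item \textbf{Sample complexity:} For odd $D$ and $r\le n^{3/2}$, the best operator $\cL$ needs $nr+n^{3/D}r^{2-2/D}$ measurements, up to factors polynomial in $D$ (Theorem \ref{thm:third}). At logarithmic degree this is $\tilde\Theta(nr+r^2)$. It agrees with the rate of \cite{SRT} up to rank $n$ and exceeds the parameter count by a factor $r/n$ afterwards.

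\item \textbf{Number of contractions:} For $n\le r\le n^{3/2}$ and logarithmic degree, $\tilde\Theta(r^2/n^2)$ contractions are necessary and sufficient (Theorem \ref{thm:contr}).

\item \textbf{Arbitrary measurements:} The lower bound assumes nothing about $\cL$ except linearity and independence from $\vX$. It needs no noise and no distinguished component (Theorem \ref{thm:lower}).

\item \textbf{Higher order:} For every fixed order $K\ge3$ and $n\le r\le n^{K/2}$, the sample complexity at polylogarithmic degree is again $\tilde\Theta(r^2)$ (Theorem \ref{thm:high}).

\item \textbf{Algebraic methods:} A flattening that is additive at rank $r$ requires $\Omega(r^2/\log^{2K-4}r)$ measurements, whatever the dimension (Theorem \ref{thm:flat}).
\end{itemize}
The lower bounds are unconditional for these two classes. They are not lower bounds for all polynomial-time algorithms, and they do not cover adaptive measurements. The matching decoders run in polynomial time and achieve small relative error, rather than exact recovery.

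The main idea is that $y$ is a sum of $r$ independent copies of one random vector. We build a formal exponential family on that vector and parametrize it by its mean. This reduces the performance of all polynomial decoders at once to the size of explicit tensors, defined by alternating products and orthogonal projections. The Schatten $4$-norm controls both operations, and the resulting bound depends on $\cL$ only through $m$.

\subsection{Related Work and Key Differences}

For uniformly sampled noisy entries, Barak and Moitra \cite{BM} gave evidence that efficient completion needs about $n^{3/2}$ samples. That obstruction depends on the sampling model. Designed measurements avoid it at low rank, as shown in \cite{SRT} and later by cross sampling \cite{Zhang}, slice-based sampling \cite{HIKW} and wedge sampling \cite{LMSZ}. Our lower bound applies to every non-adaptive design.

The closest earlier result is due to Wein \cite{Wein}. He considers a fully observed symmetric tensor with $\pm1$ factors and one slightly enlarged component, and proves that low-degree polynomials cannot estimate that component when $r\gg n^{K/2}$. Jha, Mazzali and Xu \cite{JMX} give subexponential algorithms beyond this threshold, and report a sharper dependence on the degree in Wein's bound. These lower bounds give no restriction on the number of measurements when $r\ll n^{K/2}$, which is our main regime. Our bound shows that $n^{K/2}$ is the case $m=n^K$ of a threshold $r\approx\sqrt m$ that no $m$-dimensional space of measurements can beat.

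De and Kunisky \cite{DK} study testing a sum of random rank one tensors against a Gaussian tensor, also when only some entries are revealed. For third order symmetric tensors with Gaussian factors, testing remains easy up to $r\approx n^3$. Thus one cannot obtain our bound by treating the sum as Gaussian.

Barriers for flattenings in terms of the ambient dimension were proved by Efremenko, Garg, Oliveira and Wigderson \cite{EGOW}; see also \cite{Buc,KMW}. Ours is in terms of the number of measurements. Table \ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\small
\begin{tabular}{l p{3cm} p{4.2cm} p{5cm}}
\hline
\textbf{Reference}&\textbf{Measurements}&\textbf{Result (third order)}&\textbf{Key Features}\\ \hline
\cite{SRT}&four contractions&$O(nr)$ suffice&exact recovery, $r\le n$\\[2pt]
\cite{Zhang}&core and fibers&$O(nr+r^3)$ suffice&multilinear rank $r\le n$\\[2pt]
\cite{LMSZ}&pairs of entries&$\tilde O(n)$ suffice&fixed rank\\[2pt]
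\cite{BM}&uniform entries&about $n^{3/2}$ needed&noisy, conditional\\[2pt]
\cite{Wein}&all entries&hard for $r\gg n^{3/2}$&low degree, largest component\\[2pt]
This paper&arbitrary linear&$\Theta(nr+n^{3/D}r^{2-2/D})$&fixed odd degree $D$, noiseless, $r\le n^{3/2}$\\ \hline
\end{tabular}
\caption{Upper and lower bounds for third order tensors.}\label{tab}
\end{table}

Several of our tools are borrowed. Bounding low-degree estimators by a dual certificate in the latent variables is the method of \cite{Wein,SohnWein}. Derivatives of an exponential family with respect to its mean are classical \cite{Morris}, and Kunisky \cite{Kun} used them for low-degree testing in families where they are orthogonal. Ours need not be orthogonal. Our certificate is a U-statistic \cite{Hoeff}. Tensor networks are used as estimators in \cite{MW,Wein}. Section \ref{sec:flat} combines the factorization argument of \cite{EGOW} with the idea behind generic initial ideals \cite[Section 15.9]{Eis}.

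Section \ref{sec:basic} sets up the problem, proves the general lower bound and describes a family of estimators. Section \ref{sec:third} determines the sample complexity and the number of contractions for third order tensors. Section \ref{sec:high} treats higher orders and flattenings, and Section \ref{sec:concl} lists open questions.

\section{Approach and Basic Results}\label{sec:basic}

We write $[n]=\{1,\dots,n\}$. Tensors carry the entrywise inner product and its norm $\|\cdot\|_F$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. Logarithms are natural, and $\tilde O,\tilde\Theta$ hide powers of $\log n$. The unknown tensor has order $K\ge3$ and $N=n^K$ entries. Except in Section \ref{sec:flat}, it is drawn as follows.

\begin{assumption}
The unknown tensor is $\vX=\sum_{l=1}^r u_l^1\otimes\cdots\otimes u_l^K$, where the $u_l^k$ are independent standard Gaussian vectors in $\R^n$.
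\end{assumption}

The entries of each rank one term are centered and uncorrelated, with unit variance. In particular $\E\|\vX\|_F^2=rN$.

\subsection{Measurements and Decoders}

\begin{definition}
A \emph{scheme} with $m$ measurements consists of a linear operator $\cL:\R^N\to\R^m$ and a decoder $\cF:\R^m\to\R^N$. Its \emph{error} is
\[
\err=\frac{\E\|\cF(\cL(\vX))-\vX\|_F^2}{\E\|\vX\|_F^2}.
\]
The scheme has \emph{degree $D$} if every coordinate of $\cF$ is a polynomial of degree at most $D$.
\end{definition}

The coefficients of $\cF$ may depend on $\cL$ in any way. The zero decoder has error $1$, and the pseudoinverse of a surjective $\cL$ has error $1-m/N$.

\subsection{A Dual Certificate}\label{sec:cert}

The next two lemmas do not involve the tensor structure. Let $\xi$ be a standard Gaussian vector. Let $x=x(\xi)\in\R^m$ have coordinates that are polynomials of degree at most $K$, with
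\[
\E x=0,\qquad \E xx^T=I_m.
\]
Let $\cV=\operatorname{span}\{1,x_1,\dots,x_m\}\subseteq L^2(\xi)$, and let $\Pi$ be the orthogonal projection onto $\cV$. It acts entrywise on tensor-valued functions. For independent copies $\xi_1,\dots,\xi_r$ of $\xi$ and $g\in L^2(\xi)$, put
\[
y=\sum_{l=1}^r x(\xi_l),\qquad S_g=\frac1{\sqrt r}\sum_{l=1}^r g(\xi_l).
\]
Let $\cP_D$ be the orthogonal projection in $L^2(\xi_1,\dots,\xi_r)$ onto the polynomials in $y$ of degree at most $D$. Thus $\cP_DS_g$ is the best degree $D$ estimate of $S_g$ from $y$.

We define polynomials $\Phi_d(\xi)$ and $Q_d(\xi)$ with values in $(\R^m)^{\otimes d}$. Set $\Phi_1=Q_1=x$, and for $d\ge2$ set
\begin{equation}\label{eq:rec}
R_d=\sum_{j=2}^d\frac1{j!}\sum_{\substack{d_1+\dots+d_j=d\\ d_1,\dots,d_j\ge1}}\Phi_{d_1}\otimes\cdots\otimes\Phi_{d_j},\qquad
\Phi_d=-\Pi R_d,\qquad Q_d=(I-\Pi)R_d.
\end{equation}
All entries of $\Phi_d$ lie in $\cV$. For $d\ge2$, all entries of $Q_d$ are orthogonal to $\cV$.

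\begin{lemma}\label{lem:cert}
If $D\le r$ and $g$ is orthogonal to $\cV$, then
\[
\|\cP_DS_g\|_2^2\le\sum_{d=2}^D r\binom rd^{-1}\big\|\E[gQ_d]\big\|_F^2 .
\]
\end{lemma}

\begin{proof}
We use formal power series in $\mu=(\mu_1,\dots,\mu_m)$ and take expectations coefficient by coefficient, so no convergence is needed. Let
\[
\phi(\xi)=\sum_{d\ge1}\langle\Phi_d(\xi),\mu^{\otimes d}\rangle .
\]
Since $Q_d=\Phi_d+R_d$ for $d\ge2$, expanding the exponential gives $\exp\phi=1+\sum_{d\ge1}\langle Q_d,\mu^{\otimes d}\rangle$. With $A_d=\E[gQ_d]$, it follows that
\begin{equation}\label{eq:mean}
\E[\exp\phi]=1,\qquad \E[x\exp\phi]=\mu,\qquad \E[g\exp\phi]=\sum_{d\ge2}\langle A_d,\mu^{\otimes d}\rangle .
\end{equation}

The entries of each $\Phi_d$ lie in $\cV$, so $\phi=c(\mu)+\langle\theta(\mu),x\rangle$ for deterministic series $c$ and $\theta$. Both $c(\mu)$ and $\theta(\mu)-\mu$ contain only terms of degree at least two. Hence
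\[
\Lambda:=\prod_{l=1}^r\exp\phi(\xi_l)=\exp\big(rc(\mu)+\langle\theta(\mu),y\rangle\big).
\]
For a multi-index $\alpha$, the coefficient of $\mu^\alpha$ in $\Lambda$ is $y^\alpha/\alpha!$ plus a polynomial in $y$ of degree less than $|\alpha|$. The coefficients with $|\alpha|\le D$ therefore span the range of $\cP_D$.

Now define the certificate
\[
U=\sqrt r\sum_{d=2}^D\binom rd^{-1}\sum_{l_1<\dots<l_d}\big\langle A_d,\,x(\xi_{l_1})\otimes\cdots\otimes x(\xi_{l_d})\big\rangle .
\]
By independence and \eqref{eq:mean},
\[
\E[\Lambda S_g]=\sqrt r\sum_{d\ge2}\langle A_d,\mu^{\otimes d}\rangle,\qquad
\E[\Lambda U]=\sqrt r\sum_{d=2}^D\langle A_d,\mu^{\otimes d}\rangle .
\]
These series agree through degree $D$, so $\cP_DS_g=\cP_DU$ and $\|\cP_DS_g\|_2\le\|U\|_2$. The inner products in $U$ that belong to different subsets of $[r]$ are orthogonal, because $\E x=0$. Each has second moment $\|A_d\|_F^2$, because $\E xx^T=I_m$. Thus $\|U\|_2^2$ equals the stated sum.
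\end{proof}

To bound the $Q_d$ we use Gaussian hypercontractivity \cite[Chapters 9 and 11]{OD}: a polynomial $P$ of degree at most $k$ in independent standard Gaussians satisfies
\begin{equation}\label{eq:hyper}
\|P\|_p\le(p-1)^{k/2}\|P\|_2\qquad(p\ge2).
\end{equation}
For a polynomial $H(\xi)$ with values in a Euclidean space, and an independent copy $\xi'$ of $\xi$, define
\[
\sn H=\big(\E\langle H(\xi),H(\xi')\rangle^2\big)^{1/4}=\|\E HH^T\|_F^{1/2}.
\]
This is the Schatten $4$-norm of the linear map $T_H:a\mapsto\langle a,H\rangle\in L^2(\xi)$, since $T_H^*T_H=\E HH^T$. It therefore satisfies the triangle inequality. As $T_{\Pi H}=\Pi T_H$, neither $\Pi$ nor $I-\Pi$ increases it. Also $\sn x=m^{1/4}$.

\begin{lemma}\label{lem:norm}
For $2\le d\le D$ we have $\sn{Q_d}^2\le\sqrt m\,\big(9(6D)^K\sqrt m\big)^{d-1}$.
\end{lemma}

\begin{proof}
Let $H_1,\dots,H_j$ have entries in $\cV$, with $2\le j\le D$. The polynomial $P_i=\langle H_i(\xi),H_i(\xi')\rangle$ has degree at most $2K$, and $\|P_i\|_2=\sn{H_i}^2$. By H\"older's inequality and \eqref{eq:hyper},
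\[
\sn{H_1\otimes\cdots\otimes H_j}^2=\|P_1\cdots P_j\|_2\le\prod_{i=1}^j\|P_i\|_{2j}\le(2j-1)^{Kj}\prod_{i=1}^j\sn{H_i}^2 .
\]
Since $2j-1\le3^{j-1}$ and $2j-1\le 2D$, we have $(2j-1)^j\le(6D)^{j-1}$. So, with $\chi=(6D)^{K/2}$,
\[
\sn{H_1\otimes\cdots\otimes H_j}\le\chi^{j-1}\prod_{i=1}^j\sn{H_i}.
\]
Apply this to \eqref{eq:rec}, and note that $(j-1)+\sum_i(d_i-1)=d-1$. By induction on $d$, both $\sn{\Phi_d}$ and $\sn{Q_d}$ are at most $c_d\,\chi^{d-1}m^{d/4}$, where
\[
c_1=1,\qquad c_d=\sum_{j=2}^d\frac1{j!}\sum_{d_1+\dots+d_j=d}c_{d_1}\cdots c_{d_j}.
\]
The partial sums $\sigma_d=\sum_{i\le d}c_i3^{-i}$ satisfy $\sigma_1=1/3$ and
\[
\sigma_d\le\tfrac13+\exp(\sigma_{d-1})-1-\sigma_{d-1}.
\]
As $\exp(1/2)-3/2<1/6$, induction gives $\sigma_d\le1/2$. Hence $c_d3^{-d}\le1/6$ for $d\ge2$, and so $c_d\le3^{d-1}$.
\end{proof}

\subsection{A Lower Bound for Every Measurement Operator}

\begin{theorem}\label{thm:lower}
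Let $1\le D\le r$. Every scheme of degree $D$ with $m$ measurements satisfies
\[
\err\ \ge\ 1-\frac mN-\sqrt{\frac mN}\,\sum_{j=1}^{D-1}\gamma^j,\qquad\text{where}\quad \gamma=3(6D)^{K+1}\frac{\sqrt m}{r}.
\]
\end{theorem}

\begin{proof}
The bound decreases with $m$, and a linear change of the variables $y$ does not raise the degree. We may therefore assume that $y_i=\langle\vA_i,\vX\rangle$ for orthonormal tensors $\vA_1,\dots,\vA_m$. Extend them to an orthonormal basis $\vA_1,\dots,\vA_N$. Let $\xi=(u^1,\dots,u^K)$ and $\vZ=u^1\otimes\cdots\otimes u^K$, and put
\[
x_i=\langle\vA_i,\vZ\rangle\quad(i\le m),\qquad g_i=\langle\vA_i,\vZ\rangle\quad(i>m).
\]
These are centered orthonormal polynomials of degree $K$. So we are in the setting of Section \ref{sec:cert}, and each $g_i$ is orthogonal to $\cV$. For $i>m$ we have $\langle\vA_i,\vX\rangle=\sqrt r\,S_{g_i}$ and $\|S_{g_i}\|_2=1$, while $\langle\vA_i,\cF(y)\rangle$ lies in the range of $\cP_D$. Therefore
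\begin{equation}\label{eq:err}
\err\ge\frac1N\sum_{i>m}\big(1-\|\cP_DS_{g_i}\|_2^2\big).
\end{equation}

By orthonormality, $\sum_{i>m}g_i(\xi)g_i(\xi')$ has second moment $N-m$. The Cauchy--Schwarz inequality gives
\[
\sum_{i>m}\|\E[g_iQ_d]\|_F^2=\E\Big[\langle Q_d(\xi),Q_d(\xi')\rangle\sum_{i>m}g_i(\xi)g_i(\xi')\Big]\le\sqrt N\,\sn{Q_d}^2 .
\]
For $2\le d\le D$ we also have $r\binom rd^{-1}\le d^d/r^{d-1}\le(2D/r)^{d-1}$. Lemmas \ref{lem:cert} and \ref{lem:norm} now yield
\[
\sum_{i>m}\|\cP_DS_{g_i}\|_2^2\le\sqrt{Nm}\sum_{d=2}^D\Big(\frac{18D(6D)^K\sqrt m}{r}\Big)^{d-1}=\sqrt{Nm}\sum_{j=1}^{D-1}\gamma^j .
\]
Substituting in \eqref{eq:err} completes the proof.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $1\le D\le r\le n^{K/2}$. If $m\le(6D)^{-2K-4}\,n^{K/D}r^{2-2/D}$, then every scheme of degree $D$ with $m$ measurements has error at least $0.99$. In particular, this holds if $m\le(6D)^{-2K-4}r^2$.
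\end{corollary}

\begin{proof}
Put $C_D=3(6D)^{K+1}$ and $\tau=\sqrt N/r\ge1$, so that $n^{K/D}r^{2-2/D}=r^2\tau^{2/D}\ge r^2$. The hypothesis implies $\sqrt m/r\le\tau^{1/D}/(2C_D)$. For $0\le j\le D-1$,
\[
\sqrt{m/N}\,\gamma^j=\tau^{-1}C_D^j(\sqrt m/r)^{j+1}\le2^{-j-1}/C_D .
\]
The case $j=0$ also bounds $m/N$. Theorem \ref{thm:lower} gives $\err\ge1-1/C_D\ge0.99$.
\end{proof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item When $\gamma\le1/2$, no decoder of degree $D$ improves on the error $1-m/N$ of the pseudoinverse by more than $2\gamma\sqrt{m/N}$.
\item Random operators, randomized decoders and additive noise, all independent of $\vX$, are covered by conditioning on them.
\item The proof of Theorem \ref{thm:lower} is unchanged for unequal dimensions, with $N=n_1\cdots n_K$. It is also unchanged for uniform $\pm1$ factors, for which \eqref{eq:hyper} holds as well.
\end{enumerate}
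\end{remarks}

\subsection{Tensor Network Estimators}

All our upper bounds come from one construction. It reads several blocks of entries and contracts them along the edges of a graph.

\begin{definition}
A \emph{network} is a connected loopless multigraph $(V,E)$ whose edges are colored by the modes $k\in[K]$. The edges of color $k$ must form a matching that covers all vertices except one, denoted $v_k$. We say that mode $k$ is \emph{open} at $v_k$. Real \emph{widths} $t_e\ge1$ are \emph{admissible} if there is a random spanning tree $T$ with $t_e\ge r^{\Pr(e\in T)}$ for every $e\in E$.
\end{definition}

\begin{algorithm}[ht]
\caption{Network estimator}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} A network, widths $t_e$, and an oversampling factor $\kappa\ge1$.
\STATE Fix sets $I_e\subseteq[n]$ of size $s_e=\lceil\kappa t_e\rceil\le2\kappa t_e$, disjoint for edges of the same color.
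\STATE For each vertex $v$, read the block of $\vX$ whose range in mode $k$ is $[n]$ if $v=v_k$, and is otherwise $I_e$, where $e$ is the edge of color $k$ at $v$.
\STATE For $i\in[n]^K$, set $\hat\vX_i=0$ if some $i_k$ belongs to a set $I_e$ of color $k$. Otherwise set
\[
\hat\vX_i=\Big(\prod_{e\in E}\frac1{s_e}\Big)\sum_{(j_e)\in\prod_eI_e}\ \prod_{v\in V}\vX_{j(v)},
\]
where $j(v)_k=i_k$ if $v=v_k$, and otherwise $j(v)_k=j_e$ for the edge $e$ of color $k$ at $v$.
\STATE {\bfseries Output:} The tensor $\hat\vX$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:net}
Let $0<\eps\le1/2$ and $\kappa\ge\max\{1,8|E|/\eps\}$. Suppose that the widths are admissible and that
\begin{equation}\label{eq:room}
\sum_{e\text{ of color }k}t_e\le\frac{\eps n}{4K\kappa}\qquad\text{for every }k\in[K].
\end{equation}
Then Algorithm \ref{alg} is a scheme of degree $|V|$ with error at most $\eps$.
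\end{lemma}

\begin{proof}
By \eqref{eq:room} the sets $I_e$ exist, and at most a fraction $\eps/2$ of the entries are set to zero. These contribute at most $\eps/2$ to the error. Fix any other index $i$. For an edge $e$ of color $k$, define the $r\times r$ matrix
\[
\Gamma^e_{ab}=\frac1{s_e}\sum_{j\in I_e}u_a^k(j)u_b^k(j).
\]
Expanding every factor $\vX_{j(v)}$ into its $r$ components gives
\[
\hat\vX_i=\sum_{l:V\to[r]}\ \prod_{e=vv'\in E}\Gamma^e_{l(v)l(v')}\ \prod_{k=1}^Ku^k_{l(v_k)}(i_k).
\]
Write $\Gamma^e=I+\Delta^e$. The matrices $\Delta^e$ are centered. They are independent of each other and of the variables $u_a^k(i_k)$, and
\begin{equation}\label{eq:cov}
\E[\Delta^e_{ab}\Delta^e_{a'b'}]=(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})/s_e .
\end{equation}
Thus $\hat\vX_i=\sum_{E'\subseteq E}Y_{E'}$, where $Y_{E'}$ uses $\Delta^e$ on $E'$ and $I$ on the other edges, and the $Y_{E'}$ are orthogonal. Since the network is connected, $Y_\emptyset=\vX_i$.

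Let $E'\ne\emptyset$, and let $c$ be the number of components of $(V,E\setminus E')$. Then $\E Y_{E'}^2$ is a sum over pairs of labelings $l,l'$ that are constant on these components. Choose one of the two terms of \eqref{eq:cov} for each $e\in E'$. Every component contains an endpoint of an edge in $E'$, so after this choice $l$ determines $l'$. There are $r^c$ choices of $l$, and the open modes contribute a factor $0$ or $1$. Hence
\[
\E Y_{E'}^2\le r^c\prod_{e\in E'}\frac2{s_e}.
\]
Every spanning tree has at least $c-1$ edges in $E'$. Admissibility gives $\prod_{e\in E'}t_e\ge r^{\E|T\cap E'|}\ge r^{c-1}$, so $\E Y_{E'}^2\le r(2/\kappa)^{|E'|}$. Summing over $E'$,
\[
\E(\hat\vX_i-\vX_i)^2\le r\big((1+2/\kappa)^{|E|}-1\big)\le r\big(\exp(\eps/4)-1\big)\le r\eps/2.\qedhere
\]
\end{proof}

\section{Sample Complexity Bounds: Third Order Case}\label{sec:third}

\subsection{The Ladder Network}

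In this section $K=3$. The \emph{ladder} of height $h\ge1$ has vertices $\alpha_j,\beta_j$ at each level $j\in[h]$ and one more vertex $\omega$. Put $\alpha_{h+1}=\beta_{h+1}=\omega$. Level $j$ has a \emph{rung} $\alpha_j\beta_j$ of color $1$ and two \emph{rails} $\alpha_j\alpha_{j+1}$ and $\beta_j\beta_{j+1}$. The rails have colors $3,2$ respectively when $j$ is odd, and $2,3$ when $j$ is even. This is a network with $2h+1$ vertices and $h$ edges of each color. Modes $1,2,3$ are open at $\omega,\alpha_1,\beta_1$.

Given $\eps$, we set
\[
\kappa=24h/\eps,\qquad \lambda=12h\kappa/\eps=288h^2/\eps^2 .
\]
Lemma \ref{lem:net} then applies to any admissible widths that are at most $n/\lambda$. Contracting one level at a time, starting from $\omega$, evaluates the estimator in $O(hn^6)$ arithmetic operations.

\subsection{Number of Measurements}

We first record a parameter counting bound that holds for all decoders.

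\begin{lemma}\label{lem:count}
If $r\le n^2$, every scheme with $m$ measurements has error at least $1-\sqrt{10m/(nr)}$.
\end{lemma}

\begin{proof}
Reveal the vectors $z_l=u_l^2\otimes u_l^3$ to the decoder. Given these, $\vX$ is distributed as $\Sigma^{1/2}\zeta$, where $\zeta$ is standard Gaussian and $\Sigma=I_n\otimes\sum_lz_lz_l^T$. Observing $y$ is equivalent to observing $P\zeta$ for an orthogonal projection $P$ of rank at most $m$. The conditional mean squared error is therefore at least
\[
\tr\Sigma-\tr(P\Sigma)\ge\tr\Sigma-\sqrt m\,\|\Sigma\|_F .
\]
Finally, $\E\tr\Sigma=rn^3$ and $\E\|\Sigma\|_F^2=n\big(rn^2(n+2)^2+r(r-1)n^2\big)\le10rn^5$.
\end{proof}

\begin{theorem}\label{thm:third}
Let $D\ge3$ be odd, let $D\le r\le n^{3/2}$, and put
\[
m^*=nr+n^{3/D}r^{2-2/D}.
\]
\begin{enumerate}
\item[(a)] Every scheme of degree $D$ with error at most $1/2$ has $m\ge\frac12(6D)^{-10}m^*$.
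\item[(b)] For every $0<\eps\le1/2$ there is a scheme of degree $D$ with error at most $\eps$ that reads at most $C(D/\eps)^6m^*$ entries of $\vX$, where $C$ is an absolute constant. Its decoder runs in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemma \ref{lem:count} gives $m\ge nr/40$, and Corollary \ref{cor:lower} gives $m\ge(6D)^{-10}n^{3/D}r^{2-2/D}$. Average the two bounds.

(b) Write $D=2h+1$ and let
\[
\rho=\max\big\{n/r,\ (n^3/r^2)^{1/D},\ \lambda\big\}.
\]
Since $m^*\ge r^2$, we have $r^2\rho\le\lambda m^*$. The first two terms in the maximum are at most $(n^3/r^2)^{1/3}$. So if $r^2\rho^3>n^3$, then $\rho=\lambda$, and we simply read all $n^3\le\lambda^3m^*$ entries.

Suppose now that $r^2\rho^3\le n^3$. Define
\[
b_*=r\sqrt{\rho/n},\qquad b_j=\max\{n\rho^{-j},b_*\},\qquad a_j=r^2/b_j^2\qquad(0\le j\le h).
\]
The inequalities $\rho\ge n/r$ and $r^2\rho^3\le n^3$ give $\sqrt r\le b_*\le n/\rho\le r$. Hence $b_0=n$, and
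\[
1\le a_j,\,b_j\le n/\rho\le\min\{r,n/\lambda\}\qquad(1\le j\le h).
\]
Also $b_h=b_*$, because $\rho^{2h+1}\ge n^3/r^2$.

At level $j$ of the ladder, give the rung width $a_j$ and both rails width $b_j$. Delete one of these three edges at random, choosing an edge of width $t$ with probability $1-\log_rt$. These probabilities are nonnegative, and they sum to one because $a_jb_j^2=r^2$. Do this at every level. The remaining $2h$ edges connect every vertex to $\omega$, so they form a spanning tree. Each edge $e$ survives with probability $\log_rt_e$. The widths are thus admissible, and Lemma \ref{lem:net} gives error at most $\eps$.

The blocks at $\alpha_j$ and $\beta_j$ each have at most
\[
(2\kappa)^3a_jb_jb_{j-1}=(2\kappa)^3r^2\,b_{j-1}/b_j\le(2\kappa)^3r^2\rho
\]
entries. The block at $\omega$ has at most $(2\kappa)^2nb_*^2=(2\kappa)^2r^2\rho$ entries. The total is at most $D(2\kappa)^3\lambda m^*\le C(D/\eps)^6m^*$.
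\end{proof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item Even degrees give nothing more. Since $\vX$ and $-\vX$ have the same distribution, replacing a decoder by its odd part does not increase the error.
\item The exponents are exact for every fixed degree. At $r=n$, for example, decoders of degree $1,3,5$ need order $n^3,n^{7/3},n^{11/5}$ measurements.
\item Fix $0<\eta\le1/2$. If $r\le n^{1-\eta}$, then any fixed odd $D\ge3/\eta$ gives $m^*=O(nr)$, the rate of \cite{SRT}. If $r=n^{1+\eta}$, a scheme with $O(nr)$ measurements and error at most $1/2$ must have degree $\Omega(n^{\eta/10})$. Thus the degree needed for order-optimal recovery changes from a constant to a power of $n$ as the exponent of the rank crosses one.
\end{enumerate}
\end{remarks}

\subsection{Number of Contractions}

A separable operator in the sense of \cite{SRT} is a linear function of a single contraction. We say that a scheme \emph{uses $q$ contractions} if its measurements are linear functions of $q$ fixed contractions, taken along any modes.

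\begin{theorem}\label{thm:contr}
Let $n\le r\le n^{3/2}$.
\begin{enumerate}
\item[(a)] Every scheme of degree $D\le r$ with error at most $1/2$ uses at least $(6D)^{-10}r^2/n^2$ contractions.
\item[(b)] For large $n$ there is a scheme of degree $O(\log n)$ with error at most $1/\log n$ that uses $O\big((r^2/n^2)\log^{12}n\big)$ contractions, all of them slices. Its decoder runs in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A scheme that uses $q$ contractions can be viewed as one of the same degree with $qn^2$ measurements. Apply Corollary \ref{cor:lower}.

(b) Take $h=\lceil\log r\rceil$ and $\eps=1/\log n$, so that $\kappa=O(\log^2n)$ and $\lambda=O(\log^4n)$. Put
\[
b=n/\lambda,\qquad a=3r^2/b^2,\qquad \nu=\log_rb .
\]
For large $n$ we have $\sqrt r\le b\le r$, so $1/2\le\nu\le1$. If $a>b$, then $n<\lambda a=3\lambda^3r^2/n^2$, and we read all $n$ slices along one mode.

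Otherwise give every rung width $a$, the rail $\beta_h\omega$ width $r/b$, and every other rail width $b$. All widths lie in $[1,n/\lambda]$. Build a random spanning tree as follows.
\begin{itemize}
\item Choose a level $J\in[h]$ uniformly, and keep its rung.
\item For each $j\in[h]\setminus\{J\}$, consider the rung of level $j$ and the two rails joining level $j$ to the adjacent level nearer to $J$. Delete one of the three and keep the others. The rung is deleted with probability $2\nu-1$, and each rail with probability $1-\nu$.
\item Attach $\omega$ by $\alpha_h\omega$ with probability $\nu$, and by $\beta_h\omega$ otherwise.
\end{itemize}
A rail of width $b=r^\nu$ is kept with probability $\nu$, and $\beta_h\omega$ with probability $1-\nu$. A rung is kept with probability at most $1/h+2-2\nu$, and $r^{1/h+2-2\nu}\le a$. So the widths are admissible and Lemma \ref{lem:net} applies.

The blocks at the $\alpha_j$ and $\beta_j$ lie in at most $2\kappa ha$ slices along mode $1$. The block at $\omega$ lies in at most $2\kappa r/b\le2\kappa a$ slices along the mode that colors $\beta_h\omega$. The total is $O\big((r^2/n^2)\log^{11}n\big)$.
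\end{proof}

\section{Higher Order Tensors}\label{sec:high}

\subsection{Polynomial Decoders}

Corollary \ref{cor:lower} holds for every order. To match it we build a network by repeatedly replacing a vertex with a triangle.

\begin{theorem}\label{thm:high}
Fix $K\ge3$. Let $n$ be large in terms of $K$, and let $n\le r\le n^{K/2}$.
\begin{enumerate}
\item[(a)] Every scheme of degree $D\le r$ with error at most $1/2$ has $m\ge(6D)^{-2K-4}r^2$.
\item[(b)] There is a scheme of degree at most $\log^2n$ with error at most $1/\log n$ that reads at most $r^2\log^{15K}n$ entries. Its decoder runs in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is contained in Corollary \ref{cor:lower}. For (b), call $\log_rt_e$ the \emph{weight} of an edge, and give each open mode weight $\nu=\log_rn\le1$. A vertex then carries one weight $w_k$ for each mode. If their sum is $W$, its block has at most $(2\kappa)^Kr^W$ entries. Let $\delta=21\log\log n/\log n\le1$.

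Start with a single vertex at which all modes are open. We maintain two properties: all weights lie in $(0,\nu]$, and some random spanning tree contains each edge with probability equal to its weight. While some vertex $v$ has $W>2+\delta$, split it as follows.

Write $w(P)=\sum_{k\in P}w_k$. Let $P_1$ be the longest initial segment of $[K]$ with $w(P_1)\le W/2$, let $P_2$ consist of the next mode, and let $P_3$ be the rest. Since every $w_k\le1<W/2$, the three sets are nonempty and each has weight at most $W/2$. Replace $v$ by three vertices $v^1,v^2,v^3$. For $k\in P_j$, the vertex $v^j$ inherits the edge or open mode of color $k$ from $v$. The other two vertices are joined by a new edge of color $k$ and weight $2w_k/W$. The result is again a network.

The side of the triangle opposite $v^j$ has total weight $\pi_j=2w(P_j)/W\le1$, and $\pi_1+\pi_2+\pi_3=2$. Discard one side, choosing side $j$ with probability $1-\pi_j$. From each remaining side pick one edge with probability proportional to its weight. Adding these two edges to the old spanning tree gives a spanning tree of the new network, and both properties are preserved.

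The excess $W-2$ at least halves in a split, since the excess at $v^j$ is
\[
w(P_j)+(2-\pi_j)-2=\frac{w(P_j)}W(W-2)\le\frac{W-2}2 .
\]
The initial excess is less than $K$. So there are at most $\lceil\log_2(K/\delta)\rceil$ generations of splits, and $|V|\le3(K/\delta)^2\le\log^2n$. Every edge has width at most $n^{2/(2+\delta)}\le n^{1-\delta/3}=n/\log^7n$.

Take $\eps=1/\log n$ and $\kappa=8K\log^3n\ge8|E|/\eps$. The widths of one color sum to at most $n/\log^5n$, so \eqref{eq:room} holds for large $n$. Lemma \ref{lem:net} gives error at most $\eps$. Since $r^\delta\le(\log n)^{21K/2}$, the number of entries read is at most
\[
|V|(2\kappa)^Kr^{2+\delta}\le r^2\log^{15K}n .
\]
To evaluate the estimator, undo the splits in reverse order. Each step merges three arrays of order $K$ into one, using $O(n^{2K})$ operations.
\end{proof}

\subsection{Linear Flattenings}\label{sec:flat}

In noiseless problems, exact algebraic algorithms sometimes outperform low-degree polynomials. We now show that linear flattenings meet the same obstruction. The tensors in this subsection are arbitrary.

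\begin{definition}
A \emph{flattening computed from $m$ measurements} is a nonzero map $M=\Psi\circ\cL$, where $\cL:\R^N\to\R^m$ is linear and $\Psi$ is a linear map into matrices of any size. Let $\varrho$ be the largest rank that $M$ takes on a rank one tensor. The flattening is \emph{additive at rank $r$} if $\rank M(\vX)=r\varrho$ for some tensor $\vX$ of rank $r$.
\end{definition}

For $S\subseteq[K]$, let $\vX_{(S)}$ be the unfolding of $\vX$ whose rows are indexed by the modes in $S$ and whose columns are indexed by the other modes.

\begin{lemma}\label{lem:unfold}
For every linear $\cL:\R^N\to\R^m$ with $m\ge1$ and every $\vX$, there is a tensor $\vX'$ with $\cL(\vX')=\cL(\vX)$ and
\[
\rank\vX'_{(S)}\le2\sqrt m\,(1+\log m)^{K-2}\qquad\text{for all }S\subseteq[K].
\]
\end{lemma}

\begin{proof}
For each mode $k$ choose vectors $f_1^k,f_2^k,\ldots\in\R^n$, so that all their entries together are algebraically independent over the field generated by the coefficients of $\cL$. For $i\in\{1,2,\dots\}^K$ put $f_i=f_{i_1}^1\otimes\cdots\otimes f_{i_K}^K$. These tensors span $\R^N$. Order the indices lexicographically, which is a well-ordering. Let $\Omega$ be the set of $i$ for which $\cL(f_i)$ is not in the span of the earlier vectors $\cL(f_{i'})$. Then $\{\cL(f_i)\}_{i\in\Omega}$ is a basis of the range of $\cL$. So $|\Omega|\le m$, and we can choose $\vX'=\sum_{i\in\Omega}c_if_i$ with $\cL(\vX')=\cL(\vX)$.

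A minor formed from the vectors $\cL(f_i)$ vanishes only if it vanishes identically as a polynomial in the entries of the $f_j^k$. Hence the rank of a finite family of these vectors is unchanged when all its indices are translated by the same $t\in\mathbb Z_{\ge0}^K$. Translation also preserves the order. Therefore $i\notin\Omega$ implies $i+t\notin\Omega$. Equivalently, if $i\in\Omega$, then $\Omega$ contains $[i_1]\times\cdots\times[i_K]$, and so $i_1\cdots i_K\le m$.

If $S=\emptyset$ or $S=[K]$, the unfolding has rank at most one. For other $S$, every $i\in\Omega$ satisfies $\prod_{k\in S}i_k\le\sqrt m$ or $\prod_{k\notin S}i_k\le\sqrt m$. Group the terms of $\vX'$ of the first kind by $(i_k)_{k\in S}$, and the remaining terms by $(i_k)_{k\notin S}$. Each group unfolds to a matrix of rank at most one. The number of $s$-tuples of positive integers with product at most $\sqrt m$ is at most $\sqrt m(1+\log m)^{s-1}$, by summing over the first $s-1$ coordinates. Here $s\le K-1$, which gives the bound.
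\end{proof}

\begin{theorem}\label{thm:flat}
Every flattening $M$ computed from $m$ measurements satisfies
\[
\rank M(\vX)\le2^{K+1}\varrho\,\sqrt m\,(1+\log m)^{K-2}\qquad\text{for all }\vX.
\]
In particular, additivity at rank $r\ge2$ requires $m\ge c_K\,r^2/\log^{2K-4}r$, where $c_K>0$ depends only on $K$.
\end{theorem}

\begin{proof}
We first split $M$ as in \cite{EGOW}. For $z=(z_1,\dots,z_K)$ write $M[z]=M(z_1\otimes\cdots\otimes z_K)$. Choose $z^0$ with $\rank M[z^0]=\varrho$. Some $\varrho\times\varrho$ submatrix is invertible near $z^0$, and the rank never exceeds $\varrho$. So for small $z$ we have $M[z^0+z]=A(z)B(z)$, where $A$ and $B$ are analytic and $A$ has $\varrho$ columns. Compare the Taylor terms that have degree exactly one in each $z_k$. This gives
\[
M[z]=\sum_{S\subseteq[K]}A_S\Big(\bigotimes_{k\in S}z_k\Big)\,B_S\Big(\bigotimes_{k\notin S}z_k\Big),
\]
where $A_S,B_S$ are linear matrix-valued maps and $A_S$ has $\varrho$ columns.

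Extend each summand linearly to all tensors, so that $M=\sum_SM_S$. The map $M_S$ has rank at most $\varrho$ on any tensor whose unfolding along $S$ has rank one. With $\vX'$ from Lemma \ref{lem:unfold},
\[
\rank M(\vX)=\rank M(\vX')\le\varrho\sum_{S\subseteq[K]}\rank\vX'_{(S)},
\]
which proves the first claim. For the second, either $m\ge r^2$, or $1+\log m\le4\log r$ and the first claim applies with $\rank M(\vX)=r\varrho$.
\end{proof}

\begin{remark}
The barrier of \cite{EGOW} excludes additivity above rank $2^Kn^{\lfloor K/2\rfloor}$, so Theorem \ref{thm:flat} is of most interest for $K\ge4$. For even $K$ and $r\le n^{K/2}$ it is sharp up to the logarithmic factor. Indeed, the square unfolding of a subtensor of side $\lceil r^{2/K}\rceil$ is additive at rank $r$ and has $O(r^2)$ entries.
\end{remark}

\section{Conclusion and Open Directions}\label{sec:concl}

For low-degree decoders and for linear flattenings, the range $r\le n$ in which \cite{SRT} achieves order-optimal recovery is the largest possible, up to logarithmic factors. Beyond it, every non-adaptive linear design needs about $r^2$ measurements. Several questions are not settled here.
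\begin{enumerate}
\item \textbf{General algorithms:} Can the $r^2$ bound be derived for all polynomial-time decoders and all operators $\cL$ from a standard average-case assumption?
\item \textbf{Exact recovery:} Can a random third order tensor be recovered exactly in polynomial time from $\tilde O(r^2/n^2)$ contractions throughout the range of Theorem \ref{thm:contr}?
\item \textbf{Dependence on the degree:} We have not optimized the powers of $D$. For $K\ge4$, we also do not know for which fixed odd degrees the exponents in Corollary \ref{cor:lower} are attained.
\end{enumerate}

\end{document}
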